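# The Exact Worst Case of Optimization by Gaussian Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation minimizes a smoothed version of a nonconvex objective and follows the solution while the smoothing is removed. Mobahi and Fisher bounded the final objective value in terms of the initial value and a kernel norm of the objective, its optimization complexity. We determine the best possible bound in terms of these two quantities. It has a closed form, and it is attained in every dimension and for every stabilizer. It needs no continuous solution path, and it covers the discrete algorithm with any schedule and any descent solver. For paths of local minimizers we obtain a stronger bound. With a radial stabilizer in dimension $d$, not even exact global minimization can improve on that bound by more than an additive $O(1/d)$. The results rest on a sharp inequality between the values of a moving point at two scales.

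## 1 Introduction

Many learning and inference problems require minimizing a function with numerous local minima. The ***continuation method*** first solves a heavily smoothed problem and then reduces the smoothing in stages, warm starting each stage from the last (Blake and Zisserman 1987; Witkin, Terzopoulos, and Kass 1987). One would like to know, before running it, how good its output will be.

Mobahi and Fisher (2015), cited below as MF, gave the first answer for general objectives. Let $f$ be the objective, $f^\dagger$ the smoothed value at the starting point, and $\hat x$ the output. Their Theorem 7 has the form

$$f(\hat x)\le w_1f^\dagger+w_2\sqrt\alpha. \tag{1}$$

Here $\alpha$, the ***optimization complexity***, is the squared norm of $f$ in the Hilbert space of a Gaussian kernel $G$, called the ***stabilizer***. The theorem assumes an unbroken curve of stationary points, and it leaves other stabilizers as an open direction. When $f^\dagger\le0$, its right side always exceeds $f^\dagger$, so it cannot certify that the method makes progress. Its printed weights also need correction (Appendix A).

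This paper finds the exact worst case. We summarize the result here and state it fully in Theorem 4. Let $T$ be the initial smoothing variance, and let $K(t)$ be the value at the origin of $G$ smoothed with variance $t$. Then

$$f(\hat x)\le\frac{K(T)}{K(2T)}f^\dagger+\sqrt{\Big(K(0)-\frac{K(T)^2}{K(2T)}\Big)\Big(\alpha-\frac{(f^\dagger)^2}{K(2T)}\Big)}. \tag{2}$$

Equality occurs for every stabilizer, every dimension, every $T$, and every feasible pair $(f^\dagger,\alpha)$. The path may jump, and the intermediate problems need not be solved to convergence. We also prove three further results.

- We find the exact worst case given an arbitrary bound on the Fourier magnitudes of $f$ (Theorem 3).
- For paths of local minimizers we strengthen (2). For radial stabilizers, the result is within $\sqrt{2\alpha K(0)}/d$ of the best guarantee that any method can offer from the same data (Theorem 8).
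- For the Gaussian stabilizer, (2) is exactly optimal among all methods whenever its right side is at most $-\sqrt{2\alpha/(d+2)}$ (Proposition 9). When it is at most $-\sqrt{2\alpha/3}$, it certifies that a stationary output is the global minimizer (Corollary 10).

For a point that never moves, (2) is an instance of the hypercircle inequality of Golomb and Weinberger (1959). Our contribution is that the same bound holds when the point moves arbitrarily far, along a path that depends on $f$. Like MF, we differentiate the value along the path and use an integrating factor. They estimate the Laplacian at each scale and then integrate over scales. We integrate over scales at each frequency first, with a factor that makes this step lossless.

We write $\triangleq$ for equality by definition, $\|\cdot\|$ for the Euclidean norm, and $k_\sigma$ for the density of $\mathcal N(0,\sigma^2I_d)$. The Fourier transform $\hat f$ is unitary. For a frequency $\omega$ we always put $\xi\triangleq\|\omega\|^2/2$. The operators $\nabla$ and $\Delta$ act on $x$, and a dot denotes the derivative in $t$.

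## 2 Optimization by Continuation

Gaussian smoothing has long been used as a continuation scheme; see (Wu 1996) and the applications surveyed in MF. Later theory has mostly concerned convergence. Hazan, Levy, and Shalev-Shwartz (2016) prove global convergence for $\sigma$-nice functions, whose smoothed versions are locally strongly convex around nearby minimizers. Iwakiri et al. (2022) bound the time a single loop method needs to reach an approximately stationary point. Yi et al. (2026) smooth a Gibbs density and prove convergence under tail and local convexity assumptions. Jo (2026) studies branches of minimizers near a nonsmooth minimum. We know of no sharpening of (1) for general objectives.

We assume throughout that $f:\mathbb R^d\to\mathbb R$ has the form $f(x)=\int e^{i\omega^\top x}\,dF(\omega)$ for a finite complex measure $F$, whose total variation measure is $|F|$. This covers trigonometric sums and all functions of finite optimization complexity. We index the ***Gaussian homotopy*** by the variance $t=\sigma^2$:

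$$g(x;t)\triangleq[f\star k_{\sqrt t}](x)=\int e^{i\omega^\top x-t\xi}\,dF,\qquad g(x;0)\triangleq f(x). \tag{3}$$

The function $g$ is continuous for $t\ge0$. For $t>0$ it is smooth, real analytic in $x$, and satisfies $\dot g=\frac12\Delta g$.

Stationary points can appear and disappear as $t$ varies (Florack and Kuijper 2000), so we allow paths to break. The method runs from $t=T>0$ down to $t=0$. For a map $x:[0,T]\to\mathbb R^d$, write

$$v(t)\triangleq g(x(t);t),\qquad f^\dagger\triangleq v(T),\qquad \hat x\triangleq x(0).$$

**Definition.** The map $x$ is a ***trajectory*** if there are breakpoints $T=t_0>\dots>t_n=0$ with the following properties.

(a) On each open piece $(t_k,t_{k-1})$, the map $x$ is continuous and has limits at both ends. Each piece is either ***stationary***, meaning $\nabla g(x(t);t)=0$, or ***downhill***, meaning that $x$ is $C^1$ and $\nabla g(x(t);t)^\top\dot x(t)\ge0$.

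(b) At each breakpoint, $v(t^-)\le v(t)\le v(t^+)$, wherever these one-sided limits make sense.

A trajectory is ***minimizing*** if, on each open piece, $x(t)$ is a local minimizer of $g(\cdot\,;t)$.

Since $t$ decreases during a run, these conditions say that the point never moves uphill on the current function. The value $v$ can still rise, because the function changes.

The curves of MF are trajectories. So is every run of Algorithm 1: set $x(t)=x_{k-1}$ on $(t_k,t_{k-1}]$ and $x(0)=x_n$. Its inner step may be a full local descent, as in the usual method. It may also be one sufficiently short gradient step, as in the deterministic method of Iwakiri et al. (2022).

**Algorithm 1** Continuation with an Arbitrary Descent Solver

```
Input: f, a schedule T = t_0 > t_1 > ... > t_n = 0, a point x_0.
for k = 1 to n do
    x_k = any point with g(x_k; t_k) <= g(x_{k-1}; t_k).
end for
Output: x_n
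```

## 3 Analysis

This section states and discusses the results. All proofs are in Appendix B.

### 3.1 A Path Independent Inequality

The starting point is the derivative of $v$. For differentiable stationary curves it follows from the chain rule, as in MF. Analyticity lets us drop the differentiability of the curve.

**Lemma 1 (Derivative of the Value)** *On each open piece of a trajectory, $v$ is $C^1$ and $\dot v(t)\ge\dot g(x(t);t)$. Equality holds on stationary pieces.*

By (3), the two values $v(t)$ and $v(T)$ involve the different phases $e^{i\omega^\top x(t)}$ and $e^{i\omega^\top x(T)}$. The next lemma says that we may estimate as if the phases were equal.

**Lemma 2 (Two-Scale Inequality)** *For every trajectory, every $0\le t<T$ and every real $w$,*

$$v(t)-w\,v(T)\le\int\big|e^{-t\xi}-w\,e^{-T\xi}\big|\,d|F|. \tag{4}$$

The proof uses an integrating factor $e^{\kappa s}$, where $\kappa$ is the value of $\xi$ at which the integrand in (4) vanishes. Each frequency then has a weight that is monotone in the scale $s$.

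**Example** The principle fails for three scales, even along global minimizers. Take $f(x)=\cos2x-\cos x$ and $T=\frac12$. The curve $x(t)=\arccos(e^{3t/2}/4)$ minimizes $g(\cdot\,;t)$, and $v(t)=-e^{-2t}-e^t/8$. For three distinct scales $s_j$, choose $c_j$ such that $\sum_jc_je^{-s_j\xi}=0$ for $\xi\in\{\frac12,2\}$ and $\sum_jc_je^{s_j}=-8$. Then $\sum_jc_jv(s_j)=1$, while $\int|\sum_jc_je^{-s_j\xi}|\,d|F|=0$.

### 3.2 Worst Case for Given Fourier Magnitudes

Lemma 2 identifies the worst objective under any bound on the Fourier magnitudes. Its low frequencies all form a well at one point, and its high frequencies all form a peak at that point. The threshold structure is that of the Neyman–Pearson lemma.

**Theorem 3** *Let $\mu$ be a finite positive measure, symmetric under $\omega\mapsto-\omega$, and let $|f^\dagger|\le\int e^{-T\xi}d\mu$. There are $\kappa\in[0,\infty]$ and $\theta\in[-1,1]$ such that*

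$$\chi(\xi)\triangleq\begin{cases}-1,&\xi<\kappa,\\ \theta,&\xi=\kappa,\\ 1,&\xi>\kappa\end{cases}\qquad\text{satisfies}\qquad\int\chi\,e^{-T\xi}d\mu=f^\dagger.$$

*For every objective with $|F|\le\mu$ and every trajectory with initial value $f^\dagger$,*

$$v(t)\le\int\chi\,e^{-t\xi}\,d\mu\qquad(0\le t\le T).$$

*Equality holds for all $t$ when $F=\chi\mu$ and $x\equiv0$, which is a stationary trajectory.*

### 3.3 Worst Case for Given Optimization Complexity

A stabilizer is any function $G$ whose Fourier transform $\hat G$ is positive, even and integrable. Put $d\nu\triangleq(2\pi)^{-d/2}\hat G\,d\omega$. Let $\mathcal H$ be the Hilbert space of real functions with $F=\phi\nu$ for some $\phi\in L^2(\nu)$, normed by

$$\|f\|_G^2\triangleq\int|\phi|^2d\nu=(2\pi)^{-d/2}\int\frac{|\hat f|^2}{\hat G}\,d\omega.$$

This is the optimization complexity of MF. A Gaussian $G$ admits only analytic objectives. The choice $\hat G=(1+\|\omega\|^2)^{-m}$ with $m>d/2$ admits the whole Sobolev space $H^m$.

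Let $G_t\triangleq G\star k_{\sqrt t}$, which corresponds to $\phi=e^{-t\xi}$, and let $K(t)\triangleq G_t(0)=\int e^{-t\xi}d\nu$. Then

$$g(0;s)=\langle f,G_s\rangle_G,\qquad\langle G_s,G_t\rangle_G=K(s+t). \tag{5}$$

Given $\alpha>0$ and $f^\dagger$, define

$$R\triangleq\alpha-\frac{(f^\dagger)^2}{K(2T)},\qquad D(t)\triangleq K(2t)-\frac{K(t+T)^2}{K(2T)}.$$

For $t<T$ we have $D(t)>0$, because $G_t$ and $G_T$ are linearly independent.

**Theorem 4 (Exact Worst Case)** *Let $G$ be any stabilizer and let $\|f\|_G^2\le\alpha$. Every trajectory satisfies $R\ge0$ and*

$$v(t)\le U(t)\triangleq\frac{K(t+T)}{K(2T)}f^\dagger+\sqrt{R\,D(t)}\qquad(0\le t\le T). \tag{6}$$

*Conversely, let $(f^\dagger,\alpha)$ satisfy $R\ge0$, and let $0\le t<T$. The objective*

$$f_t\triangleq\frac{f^\dagger}{K(2T)}G_T+\sqrt{\frac R{D(t)}}\Big(G_t-\frac{K(t+T)}{K(2T)}G_T\Big) \tag{7}$$

*has complexity $\alpha$, and its stationary trajectory $x\equiv0$ has $v(T)=f^\dagger$ and $v(t)=U(t)$.*

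The case $t=0$ is (2). The extremal trajectory is an unbroken stationary curve. Hence jumps, coarse schedules and incomplete inner solves do not enlarge the worst case.

MF also bound the value at an intermediate level $\sigma$ by the complexity of $f\star k_\sigma$. To obtain that form, apply (2) to the objective $f\star k_\sigma$ with initial variance $T-\sigma^2$.

We can now list all valid bounds of the form (1).

**Corollary 5** *Let $w_1,w_2$ be real. The inequality $f(\hat x)\le w_1f^\dagger+w_2\|f\|_G$ holds for all $f\in\mathcal H$ and all trajectories if and only if*

$$w_2\ge\sqrt{K(0)-2w_1K(T)+w_1^2K(2T)}.$$

*The condition is the same if only unbroken stationary trajectories are allowed.*

### 3.4 Paths of Local Minimizers

The extremal curve in Theorem 4 may end at a local maximum, as the curves of MF may. Along local minimizers, the value cannot rise as the smoothing is removed. This is the classical non-enhancement property of scale space (Koenderink 1984; Lindeberg 1992). It lets us use (6) at the most favorable scale.

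**Corollary 6** *If $\|f\|_G^2\le\alpha$, every minimizing trajectory satisfies*

$$f(\hat x)\le U^*\triangleq\min_{0\le t\le T}U(t)\le\min\{U(0),f^\dagger\}.$$

To judge this bound, we compare it with an ideal method that always returns a global minimizer. The worst case of that method is

$$M\triangleq\sup\Big\{\inf_xf(x)\;:\;\|f\|_G^2\le\alpha,\ \min_xg(x;T)=f^\dagger\Big\}.$$

No method can guarantee a value below $M$ for all objectives with these data.

The comparison uses the fact that, for a radial function in high dimension, moving away from the center has nearly the same effect as smoothing. The limiting statement is due to Schoenberg (1938), and a rate $O(1/d)$ also follows from Diaconis and Freedman (1987). We include a short proof with an explicit constant.

**Lemma 7** *If $F$ is invariant under orthogonal maps, then for every $x$,*

$$\big|f(x)-g(0;\|x\|^2/d)\big|\le\frac{\sqrt2}{d}\,|F|(\mathbb R^d).$$

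**Theorem 8 (Comparison with Global Minimization)** *Let $G$ be radial, $f^\dagger<0$ and $R\ge0$. Then*

$$U^*-\frac{\sqrt{2\alpha K(0)}}{d}\le M\le U^*.$$

The bound $U^*$ depends on $G$ and $d$ only through $K$, which is determined by the distribution of $\|\omega\|$ under $\nu$. Each such distribution is realized by a radial stabilizer in every dimension. For fixed $K$, Theorem 8 therefore gives $\sup_dM=U^*$. Thus $U^*$ is exactly the best dimension-free guarantee in terms of $K$, $T$, $\alpha$ and $f^\dagger$.

### 3.5 Analytical Expressions for the Gaussian Stabilizer

Take $G(x)=e^{-\|x\|^2/(2\epsilon^2)}$, as in MF, and put $\tau\triangleq T/\epsilon^2$. Then $K(t)=(1+t/\epsilon^2)^{-d/2}$, and

$$U(0)=\Big(\frac{1+2\tau}{1+\tau}\Big)^{d/2}f^\dagger+\sqrt{\Big(1-\frac{(1+2\tau)^{d/2}}{(1+\tau)^d}\Big)\Big(\alpha-(1+2\tau)^{d/2}(f^\dagger)^2\Big)}.$$

For $f(x)=\sum_ka_ke^{-\|x-y_k\|^2/(2\delta^2)}$ and $\epsilon<\delta$, Proposition 9 of MF gives

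$$\|f\|_G^2=\Big(\frac{\delta^2}{\epsilon\sqrt{2\delta^2-\epsilon^2}}\Big)^d\sum_{j,k}a_ja_k\,e^{-\frac{\|y_j-y_k\|^2}{2(2\delta^2-\epsilon^2)}}.$$

So the bound is explicit for Gaussian radial basis functions. The extremal objectives are differences of two concentric Gaussians, which allows stronger sharpness statements.

**Proposition 9** *Let $G$ be Gaussian and $R\ge0$. In (i) and (ii), let $g$ be the homotopy of the objective $f_0$ in (7).*

*(i) Suppose $f^\dagger\le0$. For every ball and all sufficiently large $s$, the function $g(\cdot\,;s)$ is strictly convex on that ball, and the origin is its unique global minimizer. Hence (2) stays sharp under the assumption of MF that the curve starts from the minimizer of an asymptotically convex homotopy.*

*(ii) Suppose $U(0)\le-\sqrt{2\alpha/(d+2)}$. Then the origin is the unique global minimizer of $g(\cdot\,;s)$ for every $s\ge0$. Hence $M=U^*=U(0)$, and a minimizing trajectory attains this value.*

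*(iii) Suppose $f^\dagger<0$. The supremum of $f(\hat x)$ over objectives with $\|f\|_G^2\le\alpha$ and minimizing trajectories with initial value $f^\dagger$ lies in $[U^*-\sqrt{2\alpha}/d,\;U^*]$.*

A sufficiently low bound certifies global optimality before the method is run.

**Corollary 10** *Let $G$ be Gaussian, $\|f\|_G^2\le\alpha$ and $U(0)\le-\sqrt{2\alpha/3}$. If a trajectory with initial value $f^\dagger$ ends at a stationary point of $f$, that point is the unique global minimizer of $f$.*

**Example** Let $d=2$ and $\epsilon=T=\alpha=1$, so that $U(0)=\frac32f^\dagger+\frac12\sqrt{1-3(f^\dagger)^2}$. For $f^\dagger=-\frac{15}{26}\approx-0.577$ we obtain $f(\hat x)\le-\frac{11}{13}\approx-0.846$, and Corollary 10 applies. Equality holds for $f=\frac1{13}e^{-\|x\|^2/2}-\frac{12}{13}e^{-\|x\|^2/4}$. The bound of MF exceeds $-\frac{15}{26}$ for every choice of its parameters.

## 4 Conclusion & Future Works

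We determined the exact worst case of Gaussian continuation, given its initial value and either the optimization complexity or a bound on the Fourier magnitudes. The result holds for every stabilizer and covers both stationary curves and discrete descent algorithms.

Two questions remain. First, for minimizing trajectories in a fixed dimension, we have not found the exact worst case in general. Outside the range of Proposition 9(ii), our bounds leave an additive gap, which can exceed $|U^*|$ when the initial well is shallow. Second, Theorem 8 shows that $f^\dagger$ and $\alpha$ can barely distinguish one method from another in high dimension. Explaining the practical advantage of continuation will therefore require further information about the objective, such as its Fourier phases.

# SUPPLEMENTARY APPENDIX

## A The Earlier Bound

At level $\sigma=0$, Theorem 7 of MF takes $\beta,\gamma\in(0,1)$, $\zeta>0$, and the Gaussian stabilizer with $\epsilon^2=\beta^2\zeta$. It asserts (1) with

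$$w_1=\Big(\frac{\zeta}{T+\zeta}\Big)^p,\quad w_2=c(1-w_1),\quad p=\frac1{2\beta^2}\Big(\frac{2\sqrt2\gamma}{\sqrt{1-\gamma^2}}-1\Big),\quad c=\frac{\sqrt2}{2\sqrt2\gamma-\sqrt{1-\gamma^2}}.$$

**Comparison with the initial value.** The right side of (1) minus $f^\dagger$ equals $(1-w_1)(c\sqrt\alpha-f^\dagger)$. Suppose $f^\dagger\le0$. If $p>0$, both factors are positive. If $p<0$, both are negative, since $c<-\sqrt2$ and $|f^\dagger|\le\sqrt\alpha$. So the bound exceeds $f^\dagger$. On minimizing trajectories with $f^\dagger\le0$ it is therefore true, and strictly weaker than Corollary 6.

**General stationary curves.** Here the printed weights can fail. Take $d=2$, $\epsilon=1$, $T=2$ and

$$f=\tfrac32G-\tfrac52G_2=\tfrac32e^{-\|x\|^2/2}-\tfrac56e^{-\|x\|^2/6}.$$

Since $K(2)=\frac13$ and $K(4)=\frac15$, (5) gives $\alpha=1$ and $f^\dagger=0$ for the curve $x\equiv0$. By Proposition 9(i), this curve starts from the minimizer of an asymptotically convex homotopy. It ends at the value $\frac23$. But $\beta=\frac12$, $\zeta=4$ and $\gamma=\frac{24}{25}$ give $w_2<c<0.59$.

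There are two slips in the derivation in MF. A factor of $2$ is lost between their equations (79) and (80), and their Corollary 3 omits the dependence on $d$; the correct estimate is (11) below. By Corollary 5, any weights that are valid for all $d$ at fixed $T$ and $\epsilon$ must have $w_2\ge1$, because $K(T)$ and $K(2T)$ tend to $0$ as $d\to\infty$.

## B Proofs

### Lemma 1 (Derivative of the Value)

**Proof** On a downhill piece the claim is the chain rule. For stationary pieces we use the gradient inequality of Łojasiewicz (1965): if $h$ is real analytic near $y$, there are $\theta\in(0,1)$ and $C>0$ such that $|h(z)-h(y)|^\theta\le C\|\nabla h(z)\|$ for all $z$ near $y$.

Fix $t$ in a stationary piece, let $h=g(\cdot\,;t)$, and let $s\to t$. Then $x(s)\to x(t)$. Since $g$ is smooth near $(x(t),t)$,

$$\nabla h(x(s))=\nabla g(x(s);t)-\nabla g(x(s);s)=O(|s-t|).$$

Hence $h(x(s))-h(x(t))=O(|s-t|^{1/\theta})=o(|s-t|)$. It follows that

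$$v(s)-v(t)=g(x(s);s)-g(x(s);t)+o(|s-t|)=(s-t)\,\dot g(x(t);t)+o(|s-t|).$$

So $\dot v(t)=\dot g(x(t);t)$, which is continuous in $t$. □

### Lemma 2 (Two-Scale Inequality)

**Proof** By (3), $|v(s)|\le\int e^{-s\xi}d|F|$ for every $s$. This proves (4) for $w\le0$.

For $w>0$ and $s\in[t,T]$, define

$$\kappa\triangleq\frac{\log w}{T-t},\qquad y(s)\triangleq e^{\kappa(s-t)}v(s),\qquad m_s(\xi)\triangleq e^{\kappa(s-t)-s\xi}.$$

On each open piece, Lemma 1 and (3) give

$$
\begin{aligned}
-\dot y(s)&\le-e^{\kappa(s-t)}\big(\kappa\,g(x(s);s)+\dot g(x(s);s)\big)\\
&=\int(\xi-\kappa)\,m_s(\xi)\,e^{i\omega^\top x(s)}\,dF\;\le\;\int|\xi-\kappa|\,m_s(\xi)\,d|F|.
\end{aligned} \tag{8}
$$

Add $t$ to the breakpoints. For consecutive breakpoints $s_1<s_2$ in $[t,T]$, condition (b) gives

$$y(s_1)-y(s_2)\le y(s_1^+)-y(s_2^-).$$

Integrate (8) over compact subintervals of $(s_1,s_2)$, pass to the limit, and sum over the pieces. Tonelli's theorem yields

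$$v(t)-w\,v(T)=y(t)-y(T)\le\int\Big(\int_t^T|\xi-\kappa|\,m_s(\xi)\,ds\Big)d|F|.$$

For fixed $\xi$, the derivative $\partial_sm_s=(\kappa-\xi)m_s$ does not change sign. The inner integral therefore equals $|m_t(\xi)-m_T(\xi)|=|e^{-t\xi}-we^{-T\xi}|$. □

### Theorem 3

**Proof** Let $\lambda$ be the distribution of $\xi$ under $e^{-T\xi}\mu$, and let $N$ be its total mass. The condition on $\chi$ reads

$$\lambda([0,\kappa))+\tfrac{1-\theta}2\lambda(\{\kappa\})=\tfrac12(N-f^\dagger).$$

The right side lies in $[0,N]$, so a quantile $\kappa$ and a suitable $\theta$ solve this equation.

The bound is an identity at $t=T$, so let $t<T$. If $\kappa<\infty$, take $w=e^{\kappa(T-t)}$. Then $e^{-t\xi}-we^{-T\xi}$ has the sign of $\xi-\kappa$, and Lemma 2 gives

$$v(t)\le wf^\dagger+\int\chi\,(e^{-t\xi}-we^{-T\xi})\,d\mu=\int\chi\,e^{-t\xi}d\mu.$$

If $\kappa=\infty$, then $f^\dagger=-N$, and for every $w>0$ Lemma 2 gives

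$$v(t)\le\int\big(|e^{-t\xi}-we^{-T\xi}|-we^{-T\xi}\big)\,d\mu.$$

The integrand has absolute value at most $1$ and tends to $-e^{-t\xi}$ as $w\to\infty$. Dominated convergence gives the bound.

Finally, $F=\chi\mu$ defines a real even function. So $\nabla g(0;s)=0$ for all $s>0$, and (3) gives equality along $x\equiv0$. □

### Theorem 4 (Exact Worst Case)

**Proof** By Cauchy–Schwarz, $|f^\dagger|\le\int e^{-T\xi}|\phi|\,d\nu\le\sqrt{\alpha K(2T)}$. Hence $R\ge0$.

Since $U(T)=f^\dagger$, we may assume $t<T$. Lemma 2 and Cauchy–Schwarz give, for every real $w$,

$$v(t)\le wf^\dagger+\sqrt\alpha\,\|G_t-wG_T\|_G. \tag{9}$$

Write $w=K(t+T)/K(2T)+z$. By (5), $\|G_t-wG_T\|_G^2=D(t)+z^2K(2T)$. If $R>0$, choose

$$z=-\frac{f^\dagger}{K(2T)}\sqrt{\frac{D(t)}R}.$$

Then $D(t)+z^2K(2T)=\alpha D(t)/R$, and (9) becomes

$$v(t)\le\frac{K(t+T)}{K(2T)}f^\dagger+\sqrt{\frac{D(t)}R}\Big(\alpha-\frac{(f^\dagger)^2}{K(2T)}\Big)=U(t).$$

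If $R=0$, apply this with $\alpha'>\alpha$ in place of $\alpha$, and let $\alpha'\downarrow\alpha$.

For the converse, put

$$f^\circ\triangleq\frac{f^\dagger}{K(2T)}G_T,\qquad n_t\triangleq\frac1{\sqrt{D(t)}}\Big(G_t-\frac{K(t+T)}{K(2T)}G_T\Big),$$

so that $f_t=f^\circ+\sqrt R\,n_t$. By (5), $n_t$ is a unit vector orthogonal to $G_T$, and $\langle n_t,G_t\rangle_G=\sqrt{D(t)}$. Hence

$$\|f_t\|_G^2=\alpha,\qquad\langle f_t,G_T\rangle_G=f^\dagger,\qquad\langle f_t,G_t\rangle_G=U(t).$$

Since $f_t$ is even, $x\equiv0$ is stationary. By (5), the last two quantities are $v(T)$ and $v(t)$. □

### Corollary 5

**Proof** The stated square root equals $\|G-w_1G_T\|_G$. Sufficiency is (9) with $t=0$ and $\alpha=\|f\|_G^2$. For necessity, take $f=G-w_1G_T\neq0$ and the stationary trajectory $x\equiv0$. By (5), $f(0)-w_1f^\dagger=\|f\|_G^2$, which forces $w_2\ge\|f\|_G$. □

### Corollary 6

**Proof** On each open piece, Lemma 1 gives $\dot v=\frac12\Delta g(x(t);t)\ge0$, because $x(t)$ is a local minimizer. Together with (b), this shows that $v$ is nondecreasing on $[0,T]$. So $v(0)\le v(t)\le U(t)$ for every $t$. The minimum $U^*$ exists since $U$ is continuous, and $U(T)=f^\dagger$. □

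### Lemma 7

**Proof** Let $Z$ be the first coordinate of a uniform point on the unit sphere, and let $\Omega(r)\triangleq\mathbb E\cos(rZ)$. By invariance, $f(x)=\int\Omega(\|x\|\|\omega\|)\,dF$. In view of (3), it suffices to prove

$$|\Omega(r)-e^{-r^2/(2d)}|\le\sqrt2/d\qquad(r\ge0).$$

For $d=1$ we have $\Omega=\cos$. The difference is at most $1$ for $r\le\pi/2$, and at most $1+e^{-\pi^2/8}<\sqrt2$ otherwise.

For $d\ge2$, the density of $Z$ is proportional to $(1-z^2)^{(d-3)/2}$ on $(-1,1)$. Integration by parts gives

$$\Omega'(r)=-\frac r{d-1}\,\mathbb E\big[(1-Z^2)\cos(rZ)\big].$$

Put $y(s)\triangleq\Omega(\sqrt{2ds})$. Then

$$y'(s)+y(s)=\frac1{d-1}\,\mathbb E\big[(dZ^2-1)\cos(\sqrt{2ds}\,Z)\big].$$

The moments $\mathbb EZ^2=1/d$ and $\mathbb EZ^4=3/(d(d+2))$ give $\mathbb E(dZ^2-1)^2=2(d-1)/(d+2)$. Hence

$$|y'+y|\le\sqrt{\frac2{(d-1)(d+2)}}\le\frac{\sqrt2}d.$$

Since $y(0)=1$, we have $y(s)-e^{-s}=\int_0^se^{u-s}\,(y'+y)(u)\,du$. The claim follows. □

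### Theorem 8 (Comparison with Global Minimization)

**Proof** Let $f$ be admissible in the definition of $M$, and let $x_0$ minimize $g(\cdot\,;T)$. The constant map $x\equiv x_0$ is a downhill trajectory. Since $g(x_0;t)$ is an average of values of $f$, Theorem 4 gives $\inf f\le g(x_0;t)\le U(t)$ for all $t$. Thus $M\le U^*$.

For the lower bound, take $f^\circ$ and $n_t$ from the proof of Theorem 4. For $0\le t<T$ and $0\le\theta\le1$, define

$$f_{t,\theta}\triangleq f^\circ+\theta\sqrt R\,n_t,\qquad\psi_{t,\theta}(s)\triangleq\langle f_{t,\theta},G_s\rangle_G.$$

These objectives are radial and have complexity at most $\alpha$. They satisfy $\psi_{t,\theta}(T)=f^\dagger$ and $\psi_{t,1}(t)=U(t)$. Each has the form $aG_t-bG_T$ with $a\ge0$, and $f^\dagger<0$ forces $b>0$. Primes below denote derivatives in $s$.

*Step 1: the shape of $\psi=\psi_{t,\theta}$.* Let $s_0>0$. We claim that $\psi'(s_0)\ge0$ implies $\psi'\ge0$ on $[s_0,\infty)$, and that $\psi'(s_0)\le0$ implies $\psi'\le0$ on $(0,s_0]$. This is the standard variation diminishing argument (Karlin 1968).

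If $a=0$, then $\psi'>0$ everywhere. If $a>0$, then $\phi=ae^{-t\xi}-be^{-T\xi}$ has the sign of $\xi-\kappa$, where $\kappa=\log(b/a)/(T-t)$. Therefore

$$\big(e^{\kappa s}\psi'(s)\big)'=e^{\kappa s}\int\xi\,(\xi-\kappa)\,\phi\,e^{-s\xi}\,d\nu\ge0,$$

which proves the claim. In particular, any zero of $\psi'$ minimizes $\psi$ on $[0,\infty)$.

*Step 2: for each $\eta>0$, some $\psi_{t,\theta}$ is at least $U^*-\eta$ on all of $[0,\infty)$.* The function $h(t)\triangleq\psi_{t,1}'(t)$ is continuous on $(0,T)$, so one of three cases holds.

- Suppose $h(t)=0$ for some $t$. By Step 1, $\psi_{t,1}\ge\psi_{t,1}(t)=U(t)\ge U^*$.
- Suppose $h>0$ throughout. By Step 1, $\psi_{t,1}(s)\ge U(t)\ge U^*$ for all $s\ge t$. As $t\downarrow0$, $f_{t,1}\to f_{0,1}$ in $\mathcal H$. Hence $\psi_{0,1}(s)\ge U^*$ for $s>0$, and by continuity for $s=0$.
- Suppose $h<0$ throughout. Since $\psi_{t,0}'(t)>0$, for each $t\in(0,T)$ there is $\theta$ with $\psi_{t,\theta}'(t)=0$. By Step 1,
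$$\psi_{t,\theta}\ge\psi_{t,\theta}(t)\ge f^\dagger-\sqrt\alpha\,\|G_t-G_T\|_G.$$
Since $f^\dagger\ge U^*$, this is at least $U^*-\eta$ for $t$ close to $T$.

*Step 3: from scales to points.* Let $f$ be the objective from Step 2. By Cauchy–Schwarz, $|F|(\mathbb R^d)\le\sqrt{\alpha K(0)}$. Lemma 7 and (5) give

$$\inf f\ge U^*-\eta-\sqrt{2\alpha K(0)}/d.$$

By the Riemann–Lebesgue lemma, $g(\cdot\,;T)$ vanishes at infinity. Since $g(0;T)=f^\dagger<0$, it attains a minimum $m\le f^\dagger$. Multiply $f$ by $f^\dagger/m\in(0,1]$. The new objective has complexity at most $\alpha$ and smoothed minimum exactly $f^\dagger$, so it is admissible for $M$. Its infimum has not decreased, because $\inf f<0$. Letting $\eta\downarrow0$ completes the proof. □

### Proposition 9

**Proof** Here $G_t(x)=K(t)\,e^{-\|x\|^2/(2(\epsilon^2+t))}$. Consider an objective $aG_t-bG_T$ with $a\ge0$, $b>0$ and $0\le t<T$. Put $r=\|x\|$, $P=\epsilon^2+t+s$ and $Q=\epsilon^2+T+s$. Its homotopy is

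$$g(x;s)=K(t+s)\Big(ae^{-r^2/(2P)}-b\,(P/Q)^{d/2}e^{-r^2/(2Q)}\Big),$$

and so

$$\frac{\partial g}{\partial(r^2)}=\frac{K(t+s)}{2P}\,e^{-r^2/(2Q)}\Big[b\,(P/Q)^{d/2+1}-a\,e^{-\frac{r^2}2(\frac1P-\frac1Q)}\Big]. \tag{10}$$

Let $B(s)\triangleq b(P/Q)^{d/2+1}-a$ be the bracket at $r=0$. It has the sign of $\Delta g(0;s)$, and it increases with $s$ to the limit $b-a$. If $B(s)\ge0$, the bracket is positive for all $r>0$. The origin is then the unique global minimizer of $g(\cdot\,;s)$.

(i) Write $f_0=aG-bG_T$, where $a\ge0$. The condition $f^\dagger\le0$ reads $aK(T)\le bK(2T)$. Since $K(2T)<K(T)$ and $f_0\ne0$, it gives $b>a$. So $B(s)>0$ for large $s$. Differentiating the formula for $g$ twice shows that

$$\frac P{K(s)}\nabla^2g(x;s)\to(b-a)I\qquad(s\to\infty),$$

uniformly on balls. This gives the strict convexity.

(ii) Under the probability measure $\nu$, the vector $\epsilon\omega$ is standard normal. Hence $d-\epsilon^2\|\omega\|^2$ has mean $0$ and variance $2d$. For any $f$ of complexity $\alpha$, the function $\phi$ has mean $f(0)$ and variance $\alpha-f(0)^2$. By Cauchy–Schwarz,

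$$\epsilon^2\Delta f(0)+d\,f(0)=\int(d-\epsilon^2\|\omega\|^2)\,\phi\,d\nu\ge-\sqrt{2d\,(\alpha-f(0)^2)}. \tag{11}$$

Thus $f(0)\le-\sqrt{2\alpha/(d+2)}$ implies $\Delta f(0)\ge0$.

Apply this to $f_0$, for which $f_0(0)=U(0)$. The hypothesis forces $f^\dagger<0$, so $b>0$ as in (i). We obtain $B(0)\ge0$, and hence $B(s)\ge0$ for all $s$. The origin is therefore the unique global minimizer at every level. In particular $f_0$ is admissible for $M$, and $U(0)=\min f_0\le M\le U^*\le U(0)$.

(iii) The upper bound is Corollary 6. The objectives constructed in the proof of Theorem 8 have the form $aG_t-bG_T$ with $a\ge0$ and $b>0$. By (10), $g(\cdot\,;s)$ attains its global minimum at the radius $r(s)$ given by

$$r(s)^2=\frac{2PQ}{Q-P}\,\log\max\Big\{1,\ \frac ab\,(Q/P)^{d/2+1}\Big\}.$$

This radius is continuous in $s$. For a fixed unit vector $e$, the curve $x(s)=r(s)e$ is therefore a minimizing trajectory with $v(T)=f^\dagger$ and $v(0)=\min f$. Step 3 of that proof gives the lower bound. □

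### Corollary 10

**Proof** Translation preserves $\|f\|_G$, so assume $\hat x=0$. Put $m\triangleq-f(0)$. By Theorem 4, $m\ge\sqrt{2\alpha/3}$, and hence $\alpha-m^2\le m^2/2$.

The functions $G,\epsilon\partial_1G,\dots,\epsilon\partial_dG$ are orthonormal in $\mathcal H$. Since $\nabla f(0)=0$, the projection of $f$ onto their span is $-mG$. The remainder has squared norm at most $m^2/2$.

Fix $y\ne0$ and put $z\triangleq\|y\|^2/(2\epsilon^2)$. The function $G(\cdot-y)$ has norm $1$. Its coefficient on $G$ is $e^{-z}$, and its projection onto the span has squared norm $(1+2z)e^{-2z}$. Therefore

$$f(y)=\langle f,G(\cdot-y)\rangle_G\ge-me^{-z}-\frac m{\sqrt2}\sqrt{1-(1+2z)e^{-2z}}.$$

We claim that $1-(1+2z)e^{-2z}<2(1-e^{-z})^2$ for $z>0$. The right side minus the left side, multiplied by $e^{2z}$, is $e^{2z}-4e^z+3+2z$. This vanishes at $z=0$ and has derivative $2(e^z-1)^2$, which proves the claim.

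It follows that $f(y)>-me^{-z}-m(1-e^{-z})=f(0)$. □
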